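\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Dst}{\mathcal{D}}
\newcommand{\KLD}{D_{\mathrm{KL}}}
\newcommand{\push}{\gg}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Learning from What's Wrong, by Drawing Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeffrey's update rule never increases the Kullback-Leibler divergence
between evidence and prediction. Jacobs proved this with spectral
theory and asked for an easier proof. The shortest earlier arguments
come from Expectation Maximisation and chain two estimates, Jensen's
inequality and Gibbs' inequality. Here we give a proof with a single
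estimate, namely $\ln t\leq t-1$. The idea is to draw two explanations
for the same observation, so that their contributions cancel by
symmetry. The same calculation yields the stronger inequality for
which the spectral theory was used.
\end{abstract}

\section{Introduction}\label{IntroSec}

Someone who adapts their beliefs after a wrong prediction hopes that
the next prediction will be less wrong. Jeffrey's
rule~\cite{Jeffrey83,Jacobs19} is one way to adapt. It works out the
likely explanations of each possible observation, and averages them
according to how often the observations occur.
Jacobs~\cite[Thm.~3]{Jacobs21} showed that this rule fulfils the hope:
the new prediction diverges no more from the observations than the old
one did. His proof builds on work of Friedland and
Karlin~\cite{FriedlandK75} and involves Gelfand's spectral radius
formula, square roots of matrices and Rayleigh quotients. He asked
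whether something easier exists.

Pinz\'on and Palamidessi~\cite{PinzonP25} answered this question by
treating Jeffrey's rule as a step of Expectation Maximisation
(EM)~\cite{DempsterLR77}. The shortest version of the EM argument that
we know is older, and goes back at least to Cover's work on
portfolios~\cite{Cover84}; see~\cite{CsiszarT84} for a geometric
account and~\cite[App.~A]{HoangK26} for a recent one. It has two
stages. First, Jensen's inequality bounds the improvement from below
by an intermediate quantity. Then Gibbs' inequality shows that this
quantity is non-negative. There is also a route via Yu's monotonicity
theorem for optimal designs~\cite{Yu10}, which again chains two
estimates.

This paper shows that one stage is enough. We draw an observation, and
then, independently, \emph{two} explanations for it. To these three
draws we attach a ratio $R$. The expected value of $R$ is at most one,
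simply because probabilities add up to one. The expected value of
$\ln R$ is the change in divergence, because the two explanations play
symmetric roles. The theorem then follows from $\ln R\leq R-1$. There
is no intermediate bound, and no result from the literature is used.

Taking a conditionally independent copy of a variable is a familiar
device for entropy inequalities, see
\textit{e.g.}~\cite{ZhangY98,KoppartyR11}, and the factors of $R$ occur
separately in the EM argument. Our contribution is to use such a copy
to multiply these factors, so that one estimate suffices. We have not
seen this done elsewhere.

Section~\ref{PrelimSec} fixes notation. Section~\ref{JeffreySec}
contains the theorem, its complete proof and an illustration.
Section~\ref{EMSec} compares the proof with the earlier ones. The
appendix recovers the key inequality of~\cite{Jacobs21}, without
matrices.

\section{Preliminaries on states, channels and divergence}\label{PrelimSec}

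We use the setting of~\cite{Jacobs21}. A \emph{state}, or
distribution, on a set $X$ is a function $\omega\colon X\to[0,1]$ whose
support $\supp(\omega)=\{x\mid\omega(x)>0\}$ is finite and whose values
add up to one. The states on $X$ form the set $\Dst(X)$. A state has
\emph{full support} if $\supp(\omega)=X$. For a real-valued function $f$
defined on $\supp(\omega)$, the \emph{validity}, or expected value, is:
\[
(\omega\models f) \;=\; \sum_{x\in\supp(\omega)}\omega(x)\cdot f(x).
\]

A \emph{channel} from $X$ to $Y$ is a function $c\colon X\to\Dst(Y)$. It
turns a state $\sigma\in\Dst(X)$ into a \emph{prediction}
$c\push\sigma\in\Dst(Y)$. When this prediction has full support, Bayes'
rule gives an \emph{inverted} channel $c^{\dag}_{\sigma}$ from $Y$ to
$X$. The two formulas are:
\[
(c\push\sigma)(y) \;=\; \sum_{x}\sigma(x)\cdot c(x)(y)
\qquad\qquad
c^{\dag}_{\sigma}(y)(x) \;=\; \frac{\sigma(x)\cdot c(x)(y)}{(c\push\sigma)(y)}.
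\]
We think of $c^{\dag}_{\sigma}(y)$ as the distribution of explanations
for the observation $y$.

The \emph{Kullback-Leibler divergence} of states $\tau,\rho\in\Dst(Y)$
with $\supp(\tau)\subseteq\supp(\rho)$ is:
\[
\KLD(\tau,\rho) \;=\; \sum_{y\in\supp(\tau)}\tau(y)\cdot
   \ln\frac{\tau(y)}{\rho(y)}.
\]
We need no properties of $\KLD$, not even its non-negativity. We only
use that the logarithm lies below its tangent at $1$:
\begin{equation}\label{LogEqn}
\ln t \;\leq\; t-1 \qquad\text{for $t>0$, with equality only for $t=1$.}
\end{equation}

\section{Jeffrey's updating, with a single estimate}\label{JeffreySec}

The next result is~\cite[Thm.~3]{Jacobs21}, with the same assumptions.
In particular, the prior, the evidence and the channel may all contain
zero probabilities.

\begin{theorem}\label{JeffreyThm}
Let $c$ be a channel from $X$ to a finite set $Y$, and let
$\sigma\in\Dst(X)$ be a prior whose prediction $c\push\sigma$ has full
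support. For all evidence $\tau\in\Dst(Y)$, the Jeffrey update
$\sigma_{J}=c^{\dag}_{\sigma}\push\tau$ satisfies:
\[
\KLD\big(\tau,\,c\push\sigma_{J}\big) \;\leq\;
\KLD\big(\tau,\,c\push\sigma\big).
\]
\end{theorem}

\begin{proof}
Write $d=c^{\dag}_{\sigma}$, $\pi=c\push\sigma$ and
$\pi_{J}=c\push\sigma_{J}$. By definition:
\begin{equation}\label{DefEqn}
d(y)(x)=\frac{\sigma(x)\,c(x)(y)}{\pi(y)},
\quad\;
\sigma_{J}(x)=\sum_{y}\tau(y)\,d(y)(x),
\quad\;
\pi_{J}(y)=\sum_{x}\sigma_{J}(x)\,c(x)(y).
\end{equation}
Draw $y$ from $\tau$, and then draw $x$ and $x'$ independently from
$d(y)$. This gives a state $\omega$, on whose support we define a ratio
$R$:
\[
\omega(y,x,x')=\tau(y)\cdot d(y)(x)\cdot d(y)(x'),
\qquad
R(y,x,x')=\frac{\pi(y)}{\pi_{J}(y)}\cdot
   \frac{\sigma_{J}(x)}{\sigma(x)}\cdot
   \frac{\sigma(x')}{\sigma_{J}(x')}.
\]
Reading~\eqref{DefEqn} from left to right shows that all six numbers in
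$R$ are positive on $\supp(\omega)$. In particular $\pi_{J}$ is positive
on $\supp(\tau)$. Inserting the formula for $d(y)(x)$ gives:
\begin{equation}\label{ProductEqn}
\omega(y,x,x')\cdot R(y,x,x')
\;=\;
\frac{\sigma_{J}(x)\,c(x)(y)}{\pi_{J}(y)}\;\cdot\;
\frac{\tau(y)\,d(y)(x')}{\sigma_{J}(x')}\;\cdot\;\sigma(x').
\end{equation}
By~\eqref{DefEqn}, these three factors are distributions in $x$, in $y$
and in $x'$, respectively. Summing over $\supp(\omega)$, in this order,
thus gives $(\omega\models R)\leq 1$.

Since $\omega$ is symmetric in $x$ and $x'$, the last two factors in the
definition of $R$ contribute opposite amounts to $\omega\models\ln R$.
Hence:
\begin{align*}
\KLD(\tau,\pi_{J})-\KLD(\tau,\pi)
&\;=\; \sum_{y\in\supp(\tau)}\tau(y)\cdot\ln\frac{\pi(y)}{\pi_{J}(y)} \\
&\;=\; (\omega\models\ln R)
 \;\stackrel{\eqref{LogEqn}}{\leq}\; (\omega\models R)-1
 \;\leq\; 0. \qedhere
\end{align*}
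\end{proof}

The cancellation is easy to see in a small instance.

\begin{example}\label{SmallEx}
Take $X=\{0,1\}$ and $Y=\{a,b\}$, with uniform prior $\sigma$ and
uniform evidence $\tau$. Let $c(0)=1\ket{a}$ and
$c(1)=\frac12\ket{a}+\frac12\ket{b}$, where $r\ket{y}$ means that $y$
has probability $r$. Then $d(a)=\frac23\ket{0}+\frac13\ket{1}$ and
$d(b)=1\ket{1}$, and:
\[ \textstyle
\pi=\frac34\ket{a}+\frac14\ket{b}
\qquad
\sigma_{J}=\frac13\ket{0}+\frac23\ket{1}
\qquad
\pi_{J}=\frac23\ket{a}+\frac13\ket{b}.
\]
The support of $\omega$ consists of five triples.
\[
\begin{array}{c||c|c|c|c|c}
(y,x,x') & (a,0,0) & (a,0,1) & (a,1,0) & (a,1,1) & (b,1,1) \\
\hline\hline
\omega        & 2/9 & 1/9  & 1/9 & 1/18 & 1/2 \\
R             & 9/8 & 9/16 & 9/4 & 9/8  & 3/4 \\
\omega\cdot R & 1/4 & 1/16 & 1/4 & 1/16 & 3/8
\end{array}
\]
The bottom row adds up to one. In the triples $(a,0,1)$ and $(a,1,0)$
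the ratio $\pi(a)/\pi_{J}(a)=\frac98$ is halved and doubled,
respectively. These triples are equally likely, so this has no effect
on the expected logarithm. What remains is
$\frac12\ln\frac98+\frac12\ln\frac34\approx-0.085$. Indeed, the
divergence goes down from about $0.144$ to about $0.059$.
\end{example}

\begin{remark}\label{EqualityRem}
The proof also shows that the decrease is strict unless
$\sigma_{J}=\sigma$. If the two divergences are equal,
then~\eqref{LogEqn} forces $R=1$ on $\supp(\omega)$.
Summing~\eqref{ProductEqn} over $x$ and $y$ then gives
$\sigma_{J}(x')\leq\sigma(x')$ for each $x'$. Both sides add up to one,
so $\sigma_{J}=\sigma$.
\end{remark}

\begin{remark}\label{GibbsRem}
For the identity channel $c(x)=1\ket{x}$ one has $\sigma_{J}=\tau$, and
Theorem~\ref{JeffreyThm} becomes Gibbs' inequality
$0\leq\KLD(\tau,\sigma)$. Every proof of the theorem must therefore
establish, or assume, at least this much. In this case $x=x'=y$ and
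$R=\sigma(y)/\tau(y)$, so that our argument is the textbook proof of
Gibbs' inequality. The general theorem thus needs no more estimates
than this degenerate case.
\end{remark}

\section{Relation to Expectation Maximisation}\label{EMSec}

This section makes explicit in which sense the above proof is simpler.
In our notation, with sums restricted to the relevant supports, the
shortest form of the EM argument~\cite{Cover84} reads:
\begin{equation}\label{CoverEqn}
\begin{aligned}
\KLD(\tau,\pi)-\KLD(\tau,\pi_{J})
&\;=\; \sum_{y}\tau(y)\cdot
   \ln\Big(\sum_{x}d(y)(x)\cdot\frac{\sigma_{J}(x)}{\sigma(x)}\Big) \\
&\;\geq\; \sum_{y}\tau(y)\cdot
   \sum_{x}d(y)(x)\cdot\ln\frac{\sigma_{J}(x)}{\sigma(x)}
   && \text{by Jensen} \\
&\;=\; \KLD(\sigma_{J},\sigma) \\
&\;\geq\; 0 && \text{by Gibbs.}
\end{aligned}
\end{equation}
Pinz\'on and Palamidessi~\cite{PinzonP25} instead split the
log-likelihood in two parts, bound one part by Gibbs' inequality and
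maximise the other. Yu's result~\cite[Thm.~1]{Yu10} concerns positive
definite matrices. It specialises to Jeffrey's rule when one takes the
states $c(x)$ as diagonal matrices, with $\lambda=1$ and
$\psi(M)=\sum_{y}\tau(y)\ln M_{yy}$ in his notation. The following table
lists what the various proofs rely on.
\begin{center}
\begin{tabular}{l||l}
\textbf{proof} & \textbf{tools} \\
\hline\hline
Jacobs~\cite{Jacobs21} & Gelfand, spectral theorem, Rayleigh bound, Jensen \\
Pinz\'on, Palamidessi~\cite{PinzonP25} & Gibbs, then Lagrange multipliers \\
Yu~\cite{Yu10}, specialised & tangent bound, then optimality of least squares \\
Cover~\cite{Cover84}; Hoang, Koch~\cite{HoangK26} & Jensen, then Gibbs \\
this paper & $\ln t\leq t-1$, once
\end{tabular}
\end{center}

One can of course derive both Jensen's and Gibbs' inequality
in~\eqref{CoverEqn} from~\eqref{LogEqn}. That still gives two separate
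estimates, in which~\eqref{LogEqn} is applied to:
\[
F(y,x)=\frac{\pi(y)}{\pi_{J}(y)}\cdot\frac{\sigma_{J}(x)}{\sigma(x)}
\qquad\text{and}\qquad
G(x)=\frac{\sigma(x)}{\sigma_{J}(x)}.
\]
Their expected logarithms are, up to sign, the two terms in the
well-known formula for the gain of an EM step, called $\Delta H$ and
$\Delta Q$ in~\cite{PinzonP25}. The obvious way to merge the two
estimates is to use the product $F(y,x)\cdot G(x)=\pi(y)/\pi_{J}(y)$.
But bounding the expected value of this product requires a further
estimate; it is precisely what the matrix theory in~\cite{Jacobs21} is
for. With a second draw one can use $R=F(y,x)\cdot G(x')$ instead. This
leaves the expected logarithm unchanged, while the expected value can
now be summed directly, one variable at a time.

For a reader who takes both Jensen's and Gibbs' inequality for granted,
the calculation~\eqref{CoverEqn} occupies no more space than ours. The
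simplification lies in what has to be known and estimated: one
elementary bound replaces two named inequalities and the intermediate
divergence on $X$. The price is one extra summation variable.

\section{Concluding remarks}\label{ConclusionSec}

In~\cite{Jacobs21} the rules of Pearl and Jeffrey are presented as
counterparts, one increasing validity and the other decreasing
divergence. The two proofs there are very unequal: a short calculation
for Pearl, and an appendix of linear algebra for Jeffrey. They are now
on a par. Pearl's rule needs one use of $t^{2}\geq 0$, and Jeffrey's
rule needs one use of $\ln t\leq t-1$.

\appendix
\section{Appendix}

Nothing in this appendix is needed for Theorem~\ref{JeffreyThm}. That
theorem says that the $\tau$-weighted geometric mean of the ratios
$\pi(y)/\pi_{J}(y)$ is at most one. Jacobs derives it from the stronger
statement that their arithmetic mean is at most one. The symmetry of
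the two draws gives this too.

\begin{proposition}\label{MeanProp}
In the situation of Theorem~\ref{JeffreyThm} one has:
\[
\sum_{y\in\supp(\tau)}\tau(y)\cdot
   \frac{(c\push\sigma)(y)}{(c\push\sigma_{J})(y)} \;\leq\; 1.
\]
\end{proposition}

\begin{proof}
Take $\omega$ and $R$ from the proof of Theorem~\ref{JeffreyThm}, and
write $R=\frac{\pi(y)}{\pi_{J}(y)}\cdot u$, where $u=u(x,x')>0$.
Swapping $x$ and $x'$ preserves $\omega$ and turns $u$ into $1/u$. Since
$u+1/u\geq 2$, we get:
\[
1 \;\geq\; (\omega\models R)
\;=\; \Big(\omega\models\frac{\pi(y)}{\pi_{J}(y)}\cdot\frac{u+1/u}{2}\Big)
\;\geq\; \sum_{y\in\supp(\tau)}\tau(y)\cdot\frac{\pi(y)}{\pi_{J}(y)}.
\qedhere
\]
\end{proof}

In~\cite[Prop.~2]{Jacobs21} this inequality is formulated for a state,
say $\sigma$, with predicates $p_{1},\ldots,p_{n}\colon X\to[0,1]$ that
add up to one and have non-zero validity, and with positive weights
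$r_{1},\ldots,r_{n}$ that add up to one. That formulation is the instance
$Y=\{1,\ldots,n\}$, $c(x)(i)=p_{i}(x)$ and $\tau(i)=r_{i}$ of
Proposition~\ref{MeanProp}.

\end{document}
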